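# A Sharp Comparison Theorem for Thrust-Limited Space Trajectories under a One-Sided Tidal Bound

Claude

*Autonomous unpublished manuscript*

**1. Introduction:** A space maneuver is commonly planned as though the engine could deliver impulses, and is then flown with an engine whose thrust cannot exceed some number $\mu$. Neustadt [1, section 9] justified this practice in the limit: as $\mu\to\infty$, the least fuel expenditure under the thrust bound tends to the least expenditure without it. His argument rests on compactness and gives no estimate for a particular engine. We ask the following question. Knowing only how much fuel a maneuver takes with one engine, how much may it take with a weaker engine, in the worst case over all maneuvers and all gravitational fields of a given tidal strength?

We use the rocket model of [1], with exhaust speed $A$ and initial mass $M_0$. The engine may be throttled and pointed freely, and any positive terminal mass is allowed. The field is continuously differentiable in position. We assume that, in an explicit tube about the given trajectory, it pulls a neighboring particle back toward the trajectory no more strongly than a spring of frequency $\omega$. Its repulsive and rotational parts are unrestricted, and it may depend on time. Except in section 8, the weaker engine may start earlier and finish later, by at most the time it needs to burn its allotted fuel.

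The answer is expressed by one function. Let $C(\theta)=\cos\theta$ for $|\theta|\le\pi/2$ and $C(\theta)=0$ otherwise. For a thrust bound $0<\mu\le\infty$ and a terminal mass $0<m\le M_0$, define the *equivalent impulse*

$$\mathcal E(\mu,m)=A\max_{c\in\mathbb R}\int_m^{M_0}C\Big(\frac{\omega A M}{\mu}-c\Big)\frac{dM}{M}.\tag{1.1}$$

For $\mu=\infty$ this is the ideal velocity gain $A\ln(M_0/m)$. Under the assumptions above, we prove that a maneuver flown with thrust bound $\hat\mu$ and terminal mass $\hat m$ can be flown with any bound $\mu<\hat\mu$, between the same two free-fall motions, with terminal mass at least $m$, where

$$\mathcal E(\mu,m)=\mathcal E(\hat\mu,\hat m).$$

The maneuver need not be optimal. It may contain any number of impulses and continuous burns, and no parameter has to be small. For every choice of the parameters, $m$ is the largest mass that can be guaranteed over this class of fields.

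The problem is formulated in section 2. Sections 3 and 4 solve a scalar problem about when to burn, and section 5 converts its solution into a trajectory in the nonlinear field. The comparison theorem and its sharpness are proved in section 6. We also show there that, when the tidal bound is global and the departure and arrival times are free, the equivalent impulse of the optimal terminal mass is a nondecreasing function of the thrust. Section 7 shows that, for burns shorter than a quarter period, the bound for a single impulse is attained by the harmonic oscillator and approached in the inverse-square field. In section 8 we return to the fixed time interval of [1] and obtain a rate for Neustadt's limit of the fuel cost.

The closest earlier work is that of Robbins [2]. By expanding in the burn duration $T$, he arrived at the widely used rule that a burn of characteristic velocity $J$ loses at most about $\omega^2T^2J/24$. Andrus [3] and Pines [4] developed series about a given optimal impulsive solution, and the passage between finite and impulsive thrust is studied numerically in [5, 6]. The expansions are local and asymptotic, and they start from isolated impulses. We know of no earlier sharp inequality valid for a given thrust level and an arbitrary maneuver. Robbins's rule follows from our theorem as an exact inequality, with no remainder term.

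Several tools are adapted from elsewhere. Lemma 3 is in the spirit of Schur's comparison of chords [7]. Lemma 4 is a form of partial balayage [8] in which the density ceiling depends on the fuel already spent. Lemma 5 uses the method of solution tubes [9, 10]. The device of allowing fuel to be dumped, and then removing the dumping by the maximum principle, comes from [1, proof of theorem 5].

**2. Problem formulation:** Let the gravitational acceleration $G(r,t)$ be defined on an open set $\mathcal O\subset\mathbb R^3\times\mathbb R$, with $G$ and $\partial G/\partial r$ continuous. The constants $A$, $M_0$ and $\omega$ are positive.

A *trajectory* on a compact interval $I=[a,b]$ is a Lipschitz function $r$ with graph in $\mathcal O$ and derivative of bounded variation, together with an initial velocity $\dot r(a^-)$ and a terminal velocity $\dot r(b^+)$. Its *thrust measure* $\nu$ and its mass $M$ are defined by

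$$\ddot r=G(r,t)+\nu,\qquad M(t)=M_0\exp\big(-|\nu|([a,t])/A\big).\tag{2.1}$$

Atoms of $\nu$ are impulses. They may occur at $a$ and $b$, and we allow $a=b$. These are the trajectories of the extended problem in [1]. The strong total variation minimized there is the *characteristic velocity* $|\nu|(I)$.

For $\mu<\infty$, a trajectory is *$\mu$-bounded* if $\nu=u(t)\,dt$ with $M|u|\le\mu$ almost everywhere. Every trajectory is $\infty$-bounded. If the terminal mass is $m$, the characteristic velocity $J$ and the *burn time* $T$ are

$$J=A\ln(M_0/m),\qquad T=A(M_0-m)/\mu.\tag{2.2}$$

Thus $T$ is the time in which the same fuel would be used at full thrust. Two trajectories on the same interval are *coterminal* if their initial and terminal positions and velocities agree.

We say that the *tidal condition* holds within distance $d$ of a trajectory $\hat r$ on $I$ if, for all $t\in I$ and $|y|\le d$, we have $(\hat r(t)+y,t)\in\mathcal O$ and

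$$[G(\hat r(t)+y,t)-G(\hat r(t),t)]\cdot y\ge-\omega^2|y|^2.\tag{2.3}$$

It suffices that the symmetric part of $\partial G/\partial r$ have no eigenvalue below $-\omega^2$ in this tube. The condition holds *globally* if $\mathcal O=\mathbb R^3\times\mathbb R$ and (2.3) holds for all $t$ and $y$, with any point in place of $\hat r(t)$.

Units of time and length can be chosen so that $\omega=A=1$. We call these *normal units*. For $0<p\le q$, put

$$E(p,q)=\max_c\int_p^q C(z-c)\frac{dz}{z}.\tag{2.4}$$

In normal units, $\mathcal E(\mu,m)=E(m/\mu,M_0/\mu)$ when $\mu<\infty$.

A *schedule* is a positive nonincreasing function $z$ on $\mathbb R$ that has Lipschitz constant at most 1 and is constant near $-\infty$ and near $+\infty$. Its *rate* is $w=-\dot z/z$. Extend the mass of a trajectory by $M_0$ before $a$ and by $M(b)$ after $b$. In normal units, the trajectory is $\mu$-bounded exactly when $M/\mu$ is a schedule, and then $|\nu|=w\,dt$.

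**3. The equivalent impulse:** It is immediate from (2.4) that $E$ is continuous, that it does not decrease when $[p,q]$ is enlarged, and that

$$E(p,q)\le E(p,p')+E(p',q)\qquad(p\le p'\le q).\tag{3.1}$$

Define

$$Z(p,q)=\int_p^q e^{iz}\frac{dz}{z},\qquad L(p,q)=\int_p^q\cos(q-z)\frac{dz}{z}.$$

We call $[p,q]$ *short* if $q-p<\pi$ and $L(p,q)\ge0$.

**Lemma 1.**

(a) *If $0<q-p\le\pi$, then $Z(p,q)=|Z(p,q)|e^{i(p+\beta)}\ne0$ with $0<\beta<\pi/2$, and $\partial|Z|/\partial p<0$. If $[p,q]$ is also short, then $q-p-\beta\le\pi/2$.*

(b) *For each $p>0$ there is a number $q^*(p)\in(p,p+\pi)$ such that $[p,q]$ is short exactly when $q\le q^*(p)$. Subintervals of short intervals are short.*

(c) *$E(p,q)=|Z(p,\min\{q,q^*(p)\})|$.*

(d) *$E(\cdot,q)$ decreases strictly from $\infty$ to $0$ on $(0,q]$.*

Proof. (a) The imaginary part of $e^{-ip}Z=\int_0^{q-p}e^{is}\,ds/(p+s)$ is positive. So is the real part, since the negative contribution at any $s>\pi/2$ is outweighed by the contribution at $\pi-s$. Further,

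$$\frac{\partial|Z|^2}{\partial p}=-\frac2p\operatorname{Re}(e^{-ip}Z)<0.$$

The last assertion follows from $L=|Z|\cos(q-p-\beta)$.

(b) The function $\ell(q)=L(p,q)$ satisfies $\ell''+\ell=-1/q^2$, $\ell(p)=0$ and $\ell'(p)=1/p$. Also $\ell(p+\pi)<0$, by (a). The expression $\ell'(q)\sin(q-p)-\ell(q)\cos(q-p)$ vanishes at $p$ and has negative derivative on $(p,p+\pi)$. Hence $\ell(q)/\sin(q-p)$ decreases strictly there, from $1/p$ to $-\infty$. Its unique zero is $q^*(p)$.

It remains to raise the left endpoint of a short interval from $p$ to $p'$. If $p'\ge q-\pi/2$, the integrand of $L(p',q)$ is nonnegative. Otherwise we have removed only a part of the interval on which the integrand is negative. In both cases $L(p',q)\ge0$.

(c) Since $\partial|Z|^2/\partial q=2L/q$, the function $|Z(p,\cdot)|$ increases on $[p,q^*(p)]$ and decreases on $[q^*(p),p+\pi]$.

For $c\ge p+\pi/2$, the integral in (2.4) equals
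$$\int_{-\pi/2}^{\pi/2}\mathbf 1_{\{c+\theta\le q\}}\frac{\cos\theta}{c+\theta}\,d\theta,$$
which is nonincreasing in $c$. We may therefore suppose $c\le p+\pi/2$. The integral is then either zero or equal to $\int_p^{q'}\cos(z-c)\,dz/z$, with $q'=\min\{q,c+\pi/2\}\le p+\pi$. The latter is at most $|Z(p,q')|$, which gives the upper bound for $E$.

Conversely, a nondegenerate short interval lies within $\pi/2$ of $c=p+\beta$, by (a). For that $c$, the integral over the short interval equals $|Z|$. This gives the lower bound.

(d) For $p<q$, the maximizing $c$ just found has $C(p-c)>0$, so lowering $p$ strictly increases $E$. Clearly $E(q,q)=0<E(p,q)$. Taking $c=0$ shows that $E(p,q)\to\infty$ as $p\to0$. ∎

Consequently, for each $\mu\le\infty$, the function $\mathcal E(\mu,\cdot)$ is a decreasing homeomorphism from $(0,M_0]$ onto $[0,\infty)$.

**Lemma 2.** *Let $z$ be a schedule with rate $w$, and let $s<s'$. For every $c$,*

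$$\int_s^{s'}C(t-c)\,w(t)\,dt\le E(z(s'),z(s)).$$

*If $s'-s<\pi$, the same bound holds for $\big|\int_s^{s'}e^{it}w(t)\,dt\big|$.*

Proof. Since $|z(t)-z(c)|\le|t-c|$, we have $C(t-c)\le C(z(t)-z(c))$. The first assertion follows on taking $z$ as the variable of integration. In the second, the modulus equals $\int_s^{s'}\cos(t-c)\,w\,dt$ for some $c\in[s,s']$, and $\cos\le C$ on $[-\pi,\pi]$. ∎

The next lemma compares two engines. If their full-thrust burns are matched so that initial portions have equal equivalent impulse, then every intermediate portion of the weaker burn has at least the equivalent impulse of its counterpart.

**Lemma 3.** *Let $[\eta_1,q_1]$ and $[\eta_2,q_2]$ be short, with $q_1\le q_2$ and $E(\eta_1,q_1)=E(\eta_2,q_2)=V$. For $0\le\rho\le V$ and $k=1,2$, define $p_k(\rho)$ by $E(p_k(\rho),q_k)=\rho$. Then, for $0\le\rho\le\rho'\le V$,*

$$E(p_1(\rho'),p_1(\rho))\le E(p_2(\rho'),p_2(\rho)).$$

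Proof. We may assume $q_1<q_2$ and $\rho>0$. By lemma 1, $E=|Z|$ on all subintervals of $[\eta_k,q_k]$. Write $Z(p_k(\rho),q_k)=\rho e^{ic_k}$, where $c_k=p_k+\beta_k$, and put $T_k=q_k-p_k$. Then

$$\rho e^{i\beta_k}=\int_0^{T_k}\frac{e^{is}}{p_k+s}\,ds.\tag{3.2}$$

We first prove that $\beta_2>\beta_1$. The monotonicity of $E$ gives $p_2\ge p_1$. Also $T_2>T_1$. Otherwise we would have $p_2>p_1$ and

$$\rho=\int_0^{T_2}\frac{C(s-\beta_2)}{p_2+s}\,ds<\int_0^{T_1}\frac{C(s-\beta_2)}{p_1+s}\,ds\le E(p_1,q_1)=\rho.$$

By (3.2), the difference $\rho\sin(\beta_2-T_1)-\rho\sin(\beta_1-T_1)$ equals

$$\int_0^{T_1}\sin(s-T_1)\Big[\frac1{p_2+s}-\frac1{p_1+s}\Big]ds+\int_{T_1}^{T_2}\frac{\sin(s-T_1)}{p_2+s}\,ds.$$

The first term is nonnegative and the second is positive. Lemma 1(a) gives $-\pi/2\le\beta_k-T_k\le\beta_k-T_1<\pi/2$. The sine is increasing on this range, so $\beta_2>\beta_1$.

The functions $p_k$ are continuously differentiable on $(0,V]$, by lemma 1(a). Differentiating $Z(p_k,q_k)=\rho e^{ic_k}$ gives

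$$1+i\rho\,c_k'=-e^{-i\beta_k}\,p_k'/p_k,\qquad\text{and hence}\qquad c_k'=-\rho^{-1}\tan\beta_k.$$

Since $c_2$ takes its values in $[\eta_2,q_2]$, it follows that

$$0\le c_1(\rho)-c_1(\rho')\le c_2(\rho)-c_2(\rho')<\pi.$$

Finally, $E(p_k(\rho'),p_k(\rho))=|\rho'e^{ic_k(\rho')}-\rho e^{ic_k(\rho)}|$, so the law of cosines gives the result. ∎

**4. The burning schedule:** In this section we decide when the weaker engine is to burn. Only the magnitude $\lambda=|\nu|$ of the given thrust is used. The function $x$ constructed below will bound the distance between the new trajectory and the old one.

Let $\lambda$ be a nonzero finite positive measure on $[0,t_1]$, and let $q>0$. There are two cases.

* *Case I.* The measure $\lambda$ is arbitrary, and $V=\lambda([0,t_1])$.
* *Case II.* The density of $\lambda$ is the rate of a schedule $\hat z$ that falls from $\hat q\le q$ to $\hat\eta$, and $V=E(\hat\eta,\hat q)$.

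In either case define $\eta$ by $E(\eta,q)=V$, and put $T=q-\eta$ and $J=\ln(q/\eta)$.

**Lemma 4.** *There exist a schedule $z$, with rate $w$, and a Lipschitz function $x$ on $\mathbb R$, such that $z(-T)=q$, $z\ge\eta$, both $w$ and $x$ vanish outside $[-T,t_1+T]$, and*

$$0\le x\le TJ/4,\qquad \ddot x+x\le w-\lambda.\tag{4.1}$$

*The last inequality holds in the sense of distributions on $\mathbb R$.*

Proof. *Reduction to short intervals.* Suppose the lemma holds with $q$ replaced by some $q'<q$ for which $E(\eta,q')=V$. Then it holds for $q$. We keep $x$ and let the schedule fall at unit speed from $q$ to $q'$ during $[-T,-(q'-\eta)]$. This only increases $w$.

In case II, if $[\hat\eta,\hat q]$ is not short, lemma 1(c) gives $\eta=\hat\eta$. We then take $q'=\hat q$, $z=\hat z$ and $x=0$.

In the remaining cases take $q'=\min\{q,q^*(\eta)\}$. In case II we must check that $q'\ge\hat q$. We have $\eta\ge\hat\eta$, so either $\eta\ge\hat q$, or $[\eta,\hat q]$ is a subinterval of a short interval. Both alternatives give $q^*(\eta)\ge\hat q$.

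We may thus assume that $[\eta,q]$ is short and, in case II, that $[\hat\eta,\hat q]$ is short.

*A moment inequality.* Put $\rho(s)=\lambda((-\infty,s))$ in case I, and $\rho(s)=E(\hat z(s),\hat q)$ in case II. Define a nonincreasing function $P$, with values in $[\eta,q]$, by $E(P(s),q)=\rho(s)$. Then

$$\Big|\int_{[s,s')}e^{it}\,d\lambda\Big|\le E(P(s'),P(s))\qquad\text{if }0<s'-s<\pi.\tag{4.2}$$

In case I the left side is at most $\rho(s')-\rho(s)$, and (3.1) applies. In case II, apply lemma 2 and then lemma 3, in which $p_1(\rho(s))=\hat z(s)$ and $p_2(\rho(s))=P(s)$.

*Discretization.* Fix $\eta'\in(0,\eta)$ with $q-\eta'<\pi$, and let $h>0$ satisfy $q-\eta'+2h<\pi$. For each cell $I_j=[jh,(j+1)h)$ with $\lambda(I_j)>0$, write

$$\int_{I_j}e^{it}\,d\lambda=\lambda_je^{i\tau_j},\qquad\lambda_j>0,\quad\tau_j\in I_j\cap[0,t_1].$$

Let $\lambda^h=\sum_j\lambda_j\delta_{\tau_j}$. Since $\lambda(I_j)\cos h\le\lambda_j\le\lambda(I_j)$, the measures $\lambda^h$ converge weakly to $\lambda$ as $h\to0$.

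*Construction of the burns.* We shall cover the atoms of $\lambda^h$, from left to right, by disjoint open intervals $(a_k,b_k)$. On the $k$-th interval the schedule will fall at unit speed from $z_{k-1}$ to $z_k$. Let $s_k$ be the right endpoint of the cell containing the last atom covered after $k$ steps. We shall maintain

$$z_k\ge P(s_k).\tag{4.3}$$

Start with $z_0=q$, $s_0=0$ and $b_0=-\infty$.

Suppose $k$ steps have been made, and let $\tau$ be the first uncovered atom. Put $R=z_k-\eta'\in(0,\pi)$. For a trial ignition time $a$ and for $t\le a+R$, define

$$x_a(t)=\int_{a<s<t}\frac{\sin(t-s)}{z_k-(s-a)}\,ds-\sum_{\tau\le\tau_j<t}\lambda_j\sin(t-\tau_j).\tag{4.4}$$

This is the solution of $\ddot x+x=(\text{trial rate})-(\text{uncovered atoms})$ that vanishes near $-\infty$. Call $a$ *admissible* if $a\ge b_k$ and $x_a\ge0$ on $(-\infty,a+R]$.

Admissible times exist. For $k=0$, take $a=\tau-R$. For $k>0$, take $a=b_k$. Indeed, the function chosen at the preceding step is nonnegative up to time $b_k+R$. As we show below, it vanishes together with its derivative at $b_k$, where there is no atom. It therefore agrees with the present $x_{b_k}$ from $b_k$ onward.

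No $a\ge\tau$ is admissible, because the first atom then makes $x_a$ negative immediately after $\tau$. The admissible set is closed, so it has a largest element $a<\tau$.

For every $a'<\tau$, the function $x_{a'}$ is positive on $(a',\min\{\tau,a'+R\}]$. If $x_a$ had no zero in $(a,a+R]$, continuity would therefore make all slightly larger times admissible. So $x_a$ has a first zero $b$ in this interval, and $b>\tau$.

Set $a_{k+1}=a$, $b_{k+1}=b$ and $z_{k+1}=z_k-(b-a)\ge\eta'$. Put

$$W=e^{-iz_{k+1}}Z(z_{k+1},z_k),\qquad S=\sum_{\tau\le\tau_j<b}\lambda_je^{i(b-\tau_j)}.$$

By (4.4), the relations $x_a(b)=0$ and $\dot x_a(b^-)\le0$ read

$$\operatorname{Im}W=\operatorname{Im}S,\qquad\operatorname{Re}W\le\operatorname{Re}S.$$

Lemma 1(a) gives $\operatorname{Re}W>0$, so $|W|\le|S|$.

Let $s$ be the left endpoint of the cell containing $\tau$. Then $\lambda([s_k,s))=0$, so $P(s)=P(s_k)$. Moreover $s_{k+1}-s<R+2h<\pi$, and $|S|$ is the modulus of $\int_{[s,s_{k+1})}e^{it}\,d\lambda$. From (4.2), (4.3) and lemma 1(c),

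$$|Z(z_{k+1},z_k)|\le E(P(s_{k+1}),P(s_k))\le E(P(s_{k+1}),z_k)=|Z(P(s_{k+1}),z_k)|.$$

The function $|Z(\cdot,z_k)|$ is strictly decreasing on $[\eta',z_k]$. Hence $z_{k+1}\ge P(s_{k+1})$, which is (4.3) for $k+1$.

In particular $z_{k+1}\ge\eta>\eta'$, so $b<a+R$. Thus $b$ is an interior minimum of $x_a$, and

$$0\le\dot x_a(b^+)=\dot x_a(b^-)-\lambda^h(\{b\})\le0.$$

It follows that there is no atom at $b$ and that $\dot x_a(b)=0$. This completes the inductive step. Each step covers at least one atom, so the construction terminates.

*Passage to the limit.* Let $z^h$ be the resulting schedule, constant between burns, and let $w^h$ be its rate. Let $x^h$ equal the chosen function (4.4) on each burn and zero elsewhere. Then

$$\eta\le z^h\le q,\qquad x^h\ge0,\qquad\ddot x^h+x^h=w^h-\lambda^h.$$

The burns have total length at most $T$, and each meets $[0,t_1]$. They therefore lie in $[-T,t_1+T]$. Also $\int w^h\le J$.

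On a burn $(a,b)$, solve the differential equation from each end and discard the nonpositive contributions of the atoms. This gives

$$x^h(t)\le(t-a)\int_a^tw^h,\qquad x^h(t)\le(b-t)\int_t^bw^h.$$

Multiplying these inequalities yields $x^h\le TJ/4$. From (4.4) we also have $|\dot x^h|\le J+\lambda([0,t_1])$.

By Arzelà's theorem, $z^h$ and $x^h$ converge uniformly along some sequence $h\to0$. The rates $w^h=-d(\ln z^h)/dt$ then converge as distributions, and the limits have all the required properties. ∎

**5. A fundamental lemma:** We now supply the thrust directions. The idea is to point the thrust directly away from the given trajectory.

**Lemma 5.** *Let $\hat r$ be a trajectory on $I=[a,b]$ whose thrust measure $\nu$ vanishes near $a$ and $b$. Let $w\ge0$ be bounded and measurable, and let $x\ge0$ be Lipschitz on $\mathbb R$ and zero outside $I$. Suppose that*

$$\ddot x+\omega^2x\le w-|\nu|\quad\text{on }\mathbb R,\tag{5.1}$$

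*and that the tidal condition holds within distance $\max x$ of $\hat r$. Then there is a coterminal trajectory $r$, with thrust measure $u\,dt$, such that $|u|\le w$ almost everywhere and $|r-\hat r|\le x$.*

Proof. Let $\Pi_t$ be the nearest-point projection onto the closed ball of radius $x(t)$ about the origin. The function

$$g(t,y)=G(\hat r(t)+\Pi_ty,t)-G(\hat r(t),t)$$

is bounded and continuous on $I\times\mathbb R^3$. For $\varepsilon>0$, consider

$$\ddot y=g(t,y)+\frac{w(t)\,y}{\max\{|y|,\varepsilon\}}-\nu,\qquad y(a)=y(b)=0.\tag{5.2}$$

Inverting $d^2/dt^2$ with these boundary conditions turns (5.2) into a fixed point problem for a continuous map of $C(I;\mathbb R^3)$. The range of this map is bounded and uniformly Lipschitz, with constants independent of $\varepsilon$. Schauder's theorem gives a solution $y=y_\varepsilon$.

We claim that $|y|\le x+\varepsilon$. On the open set where this fails, put $n=y/|y|$. There $\Pi_ty=xn$, so (2.3) gives $n\cdot g\ge-\omega^2x$. Also

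$$\dot n\cdot\dot y=\frac{|\dot y|^2-(n\cdot\dot y)^2}{|y|}\ge0.$$

Hence, as measures on that set,

$$\frac{d^2|y|}{dt^2}=n\cdot\ddot y+\dot n\cdot\dot y\ge-\omega^2x+w-|\nu|\ge\ddot x.$$

So $|y|-x$ is convex on each component of the set. It equals $\varepsilon$ at both ends of the component and exceeds $\varepsilon$ inside, which is impossible. This proves the claim.

Let $u_\varepsilon$ be the second term on the right of (5.2). Along some sequence $\varepsilon\to0$, we have $y_\varepsilon\to y$ uniformly and $u_\varepsilon\to u$ weakly in $L^2$. Then $|y|\le x$ and $|u|\le w$. Since $\Pi_ty(t)=y(t)$, the function $r=\hat r+y$ satisfies $\ddot r=G(r,t)+u$.

Finally, $\ddot x$ is bounded above and $x$ vanishes outside $I$. Thus $x(t)=O((t-a)^2)$ near $a$, and likewise near $b$. The function $y$ is continuously differentiable near both ends, so $y$ and $\dot y$ vanish at $a$ and $b$. Hence $r$ and $\hat r$ are coterminal. ∎

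The inequality $|u|\le w$ is not yet enough. A vehicle that burns less than planned stays heavier than planned, and its engine may then be unable to produce a later acceleration. The next lemma uses up the surplus without changing the end states.

**Lemma 6.** *Let $r$ be a trajectory on $I$ with thrust measure $u\,dt$, where $|u|\le w$ and $w$ is bounded and measurable. For each $\varepsilon>0$ there is a coterminal trajectory $\tilde r$, with thrust measure $\tilde u\,dt$, such that $|\tilde r-r|<\varepsilon$ and $|\tilde u|=w$ almost everywhere.*

Proof. After cutting off $G$ outside a small tube about $r$, and decreasing $\varepsilon$, we may assume that $G$ and $\partial G/\partial r$ are bounded on $\mathbb R^3\times I$.

Let $\mathcal S$ be the set of trajectories coterminal with $r$ whose thrust measures have the form $w\xi\,dt$ with $|\xi|\le1$. Its members have second derivatives bounded by $B=\sup|G|+\sup w$. By Arzelà's theorem and weak compactness of the controls, $\mathcal S$ is compact in $C^1$.

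Given $\sigma>0$, put

$$\gamma(t)=r(t)+\sigma(\cos Nt,\sin Nt,0),$$

where $\sigma N^2>2B$. Then $|\ddot\gamma|>B$ almost everywhere. Let $\tilde r$ minimize $\int_I|\tilde r-\gamma|^2dt$ over $\mathcal S$. Since $r\in\mathcal S$, we have $\|\tilde r-r\|_{L^2}\le2\sigma|I|^{1/2}$. Compactness of $\mathcal S$ then gives $|\tilde r-r|<\varepsilon$ for small $\sigma$.

We apply the maximum principle for fixed endpoints and data measurable in time [11, chapter 6]. It provides a constant $\alpha\ge0$ and a function $\psi$, not both zero, such that

$$\ddot\psi=\Big(\frac{\partial G}{\partial r}(\tilde r,t)\Big)^{T}\psi-\alpha(\tilde r-\gamma),\qquad\psi\cdot\tilde u=w|\psi|\quad\text{almost everywhere}.\tag{5.3}$$

It suffices to show that the zero set $D$ of $\psi$ has measure zero. Suppose not. The derivative of an absolutely continuous function vanishes almost everywhere on the zero set of that function. Hence $\dot\psi=\ddot\psi=0$ almost everywhere on $D$.

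If $\alpha=0$, uniqueness for (5.3) gives $\psi\equiv0$, which is excluded. If $\alpha>0$, then $\tilde r=\gamma$ almost everywhere on $D$, and so their second derivatives agree almost everywhere on $D$. This contradicts $|\ddot\gamma|>B$. ∎

**6. The comparison theorem:** We can now prove the main result.

**Theorem 1.** *Let $0<\mu<\hat\mu\le\infty$, and let $\hat r$ be a $\hat\mu$-bounded trajectory on $[0,t_1]$ with terminal mass $\hat m<M_0$. Define $m$ by*

$$\mathcal E(\mu,m)=\mathcal E(\hat\mu,\hat m),\tag{6.1}$$

*and define $J$ and $T$ by (2.2). Suppose that $\hat r$ can be continued by free fall to $I=[-T,t_1+T]$, and that the tidal condition holds on $I$ within some distance $d>TJ/4$ of $\hat r$. Then there is a $\mu$-bounded trajectory $r$ on $I$, coterminal with the continued $\hat r$, which has terminal mass at least $m$ and satisfies $|r-\hat r|<d$.*

Proof. Use normal units, and let $\nu$ be the thrust measure of $\hat r$. Apply lemma 4 with $\lambda=|\nu|$ and $q=M_0/\mu$. If $\hat\mu=\infty$, use case I. Otherwise use case II, with $\hat z$ equal to the mass along $\hat r$ divided by $\hat\mu$. By (6.1) we have $\eta=m/\mu$, so the numbers $T$ and $J$ of the lemma are those of the theorem.

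The resulting $x$ and $w$ satisfy (5.1). Lemma 5, followed by lemma 6 with $\varepsilon=d-TJ/4$, gives a coterminal trajectory $r$ with $|r-\hat r|<d$ and $|u|=w$.

By (2.1), the mass along this trajectory is $M=\mu z$. Therefore $M|u|=-\mu\dot z\le\mu$, and the terminal mass is at least $\mu\eta=m$. ∎

**Corollary 1.** *Under the hypotheses of theorem 1, let $\hat J$ be the characteristic velocity of $\hat r$. The characteristic velocity $J'\le J$ and burn time $T'\le T$ of $r$ satisfy*

$$J'-\hat J\le\frac{\omega^2T'^2}{24}\,J'.\tag{6.2}$$

Proof. For $p<q$, put $\ell=\ln(q/p)$ and $c=(q-p)/\ell$. Since $\coth y\le1/y+y/3$ for $y>0$,

$$\int_p^q(z-c)^2\frac{dz}{z}=(q-p)^2\Big(\frac12\coth\frac\ell2-\frac1\ell\Big)\le\frac{(q-p)^2\ell}{12}.$$

As $C(\theta)\ge1-\theta^2/2$ for all $\theta$, we obtain $E(p,q)\ge\ell\,[1-(q-p)^2/24]$. If $m'\ge m$ is the terminal mass of $r$, it follows that

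$$\Big(1-\frac{\omega^2T'^2}{24}\Big)J'\le\mathcal E(\mu,m')\le\mathcal E(\hat\mu,\hat m)\le\hat J.\qquad∎$$

**Corollary 2.** *Suppose that the tidal condition holds globally, and let $r_-$ and $r_+$ be free-fall motions defined for all time. Consider the $\mu$-bounded trajectories, on arbitrary compact intervals, that start in the current state of $r_-$ and end in the current state of $r_+$. Let $m(\mu)$ be the supremum of their terminal masses. Then $m(\mu)>0$, and*

$$\mu\longmapsto\mathcal E(\mu,m(\mu))$$

*is nondecreasing on $(0,\infty]$.*

Proof. Any smooth curve with suitable end data is an $\infty$-bounded trajectory. Theorem 1 then gives $m(\mu)>0$ for all $\mu$.

Let $\mu<\hat\mu$, and consider a $\hat\mu$-bounded transfer with terminal mass $\hat m$. Theorem 1 gives $\mathcal E(\mu,m(\mu))\le\mathcal E(\hat\mu,\hat m)$; the case $\hat m=M_0$ is trivial. Now let $\hat m$ tend to $m(\hat\mu)$. ∎

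We next show that (6.1) cannot be improved for any values of the parameters, even if the weaker engine is given unlimited extra time.

**Theorem 2.** *Let $0<\mu<\hat\mu\le\infty$ and $0<\hat m<M_0$. Define $m$ by (6.1), and let $m<m'\le M_0$. There exist a field $G(r,t)=\kappa(t)r$, with $\kappa$ smooth, bounded and at least $-\omega^2$, and a $\hat\mu$-bounded trajectory $\hat r$ with terminal mass $\hat m$, having the following property. However far $\hat r$ is continued by free fall, no coterminal $\mu$-bounded trajectory has terminal mass at least $m'$.*

Proof. Use normal units, and put $V=\mathcal E(\hat\mu,\hat m)$. If $\hat\mu=\infty$, let $\lambda$ be a single atom of size $V$. Otherwise let its density be the rate of the schedule that falls at unit speed from $M_0/\hat\mu$ to $\hat m/\hat\mu$. In both cases there is a $c$ with $\int C(t-c)\,d\lambda=V$.

Convolve $C(\cdot-c)$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]$, and add $\varepsilon$. Call the result $f$. The function $C$ has Lipschitz constant 1 and satisfies $C''+C=\delta_{-\pi/2}+\delta_{\pi/2}$. Therefore

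$$f>0,\qquad\ddot f+f\ge0,\qquad C(t-c)\le f(t)\le C(t-c)+2\varepsilon.$$

Put $\kappa=\ddot f/f$. This function is smooth, compactly supported and at least $-1$. Fix a unit vector $e$, and let $\hat r$ have thrust measure $e\lambda$.

Along any trajectory in this field,

$$\frac{d}{dt}\big(f\,e\cdot\dot r-\dot f\,e\cdot r\big)=f\,e\cdot\nu.\tag{6.3}$$

Suppose that a coterminal $\mu$-bounded trajectory has thrust measure $u\,dt$ and terminal mass at least $m'$. Then (6.3) and lemma 2 give

$$V\le\int f\,d\lambda=\int f\,e\cdot u\,dt\le\mathcal E(\mu,m')+2\varepsilon\ln(M_0/m').$$

Since $\mathcal E(\mu,m')<V$, this is impossible for small $\varepsilon$. ∎

**7. Examples:** Consider first the harmonic oscillator $G=-\omega^2r$ and a single impulse $Ve$ at time 0, with $|e|=1$. Define $m$ by $\mathcal E(\mu,m)=V$, and suppose that $\omega T\le\pi/2$. We work on the interval $I_0=[-\pi/(2\omega),\pi/(2\omega)]$.

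Theorem 1 gives a coterminal $\mu$-bounded trajectory on $I_0$ with terminal mass at least $m$. Conversely, (6.3) holds with $f=\cos\omega t$, which equals $C(\omega t)$ on $I_0$. By lemma 2, every attainable terminal mass $m'$ satisfies $V\le\mathcal E(\mu,m')$. The optimal terminal mass on $I_0$ is therefore exactly $m$.

Next consider the Newtonian field of point masses with gravitational parameters $K_i$, moving along prescribed continuous paths $c_i(t)$. If $n_i$ is the unit vector along $r-c_i$, then

$$y\cdot\frac{\partial G}{\partial r}\,y=\sum_iK_i\,\frac{3(n_i\cdot y)^2-|y|^2}{|r-c_i|^3}.$$

Thus (2.3) holds whenever $\omega^2$ bounds $\sum_iK_i/|r-c_i|^3$ in the tube. For one body this is half the norm of the gravity gradient. About a spherical earth one may take $\omega=1.24\times10^{-3}\,\mathrm{s}^{-1}$, provided the tube stays above the surface. If the burn time is at most ten minutes, (6.2) then limits the loss to 2.4 percent of the characteristic velocity, whatever the maneuver.

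Finally, the bound is approached in the inverse-square field $G=-Kr/|r|^3$. Take a circular orbit of radius $R$ in the plane $r_3=0$, and let $\omega^2=K/R^3$. Fix $A$, $\mu$ and $m<M_0$ with $\omega T<\pi/2$, and put $V=\mathcal E(\mu,m)$. Now use an engine with exhaust speed $\varepsilon A$ and thrust bound $\varepsilon\mu$. This leaves $T$ unchanged and multiplies $J$ and $\mathcal E$ by $\varepsilon$.

Let $\hat r$ follow the orbit until time 0, receive an impulse $\varepsilon V$ normal to the plane, and then coast. Let $m_\varepsilon$ be the supremum of the terminal masses of coterminal $\varepsilon\mu$-bounded trajectories on $I_0$. We claim that

$$\lim_{\varepsilon\to0}m_\varepsilon=m.$$

Within distance $\sqrt\varepsilon$ of $\hat r$, the tidal condition holds with a constant tending to $\omega$. The tube required by theorem 1 has radius $O(\varepsilon)$. That theorem and the continuity of $E$ give $\liminf m_\varepsilon\ge m$.

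Conversely, a competitor with terminal mass $m'\ge m$ has characteristic velocity $O(\varepsilon)$. By Gronwall's inequality, both it and $\hat r$ stay within $O(\varepsilon)$ of the circular motion. Both therefore satisfy

$$\ddot r_3+\omega^2r_3=\nu_3+O(\varepsilon^2).$$

Subtract these two equations, multiply by $\cos\omega t$, and integrate over $I_0$. Lemma 2 yields $\varepsilon V\le\varepsilon\,\mathcal E(\mu,m')+O(\varepsilon^2)$, where $\mathcal E$ refers to the unscaled engine. Hence $\limsup m_\varepsilon\le m$, as claimed.

**8. The fixed terminal time problem:** In [1, section 9] the time interval cannot be enlarged. The state is prescribed at time 0 and must lie in a given set at time $t_1>0$. Let $J_\mu$ be the infimum of the characteristic velocity over the $\mu$-bounded trajectories that meet these conditions. Neustadt proved that $J_\infty$ is attained and that $J_\mu\to J_\infty$. His hypotheses include a bound on $\partial G/\partial r$, so the following theorem applies to his problem.

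**Theorem 3.** *Suppose that $G$ is defined everywhere and that $\|\partial G/\partial r\|\le\omega^2$. Let $\hat r$ attain $J_\infty$, and let $\nu$ be its thrust measure. Put*

$$h=AM_0/\mu,\qquad B(h)=|\nu|\big([0,h]\cup[t_1-h,t_1]\big).$$

*If $h\le\min\{t_1/4,1/\omega\}$, then*

$$0\le J_\mu-J_\infty\le\Big(\frac5{t_1}+\omega^2t_1\Big)hB(h)+\frac{\omega^2h^2}{23}\,J_\infty.\tag{8.1}$$

*In particular, $J_\mu-J_\infty=O(\mu^{-1})$. The difference is $o(\mu^{-1})$ if $\hat r$ has no impulse at $0$ or $t_1$, and it is $O(\mu^{-2})$ if $B(h)=O(h)$.*

Proof. We first move the thrust away from the ends. Let $r_-$ and $r_+$ be the free-fall motions through the initial and terminal states of $\hat r$. Put $y=\hat r-r_-$ and $B_-=|\nu|([0,h])$. For $0\le t\le h$,

$$|\dot y(t^+)|\le B_-+\omega^2\int_0^t|y|\,ds.$$

Comparison with the corresponding equality gives

$$|y(h)|\le B_-\,\omega^{-1}\sinh\omega h,\qquad|\dot y(h^+)|\le B_-\cosh\omega h.$$

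The analogous bounds hold for $\hat r-r_+$ at $t_1-h$.

Define $\bar r=r_-$ on $[0,h]$, $\bar r=r_+$ on $[t_1-h,t_1]$, and $\bar r=\hat r+\ell$ in between, where the affine function $\ell$ makes $\bar r$ continuous. With $D=B(h)\,\omega^{-1}\sinh\omega h$, we have

$$|\dot\ell|\le2D/t_1,\qquad\int_h^{t_1-h}|\ell|\,dt\le t_1D/2.$$

The trajectory $\bar r$ is coterminal with $\hat r$. Adding its two velocity jumps and its thrust on $(h,t_1-h)$, we find that its characteristic velocity satisfies

$$\bar J\le J_\infty+B(h)(\cosh\omega h-1)+\Big(\frac4{t_1}+\frac{\omega^2t_1}2\Big)D.$$

Since $\omega h\le1$, we have $\sinh\omega h\le1.18\,\omega h$ and $\cosh\omega h-1\le0.55\,\omega^2h^2$. Together with $h\le t_1/4$, these give

$$\bar J\le J_\infty+\Big(\frac{4.72}{t_1}+0.73\,\omega^2t_1\Big)hB(h).\tag{8.2}$$

If $\bar J=0$, then $J_\mu=0$ and we are done. Otherwise apply theorem 1 to the part of $\bar r$ on $[h,t_1-h]$, including both jumps. The tidal condition holds globally, and every burn time is less than $h$, by (2.2). The resulting trajectory therefore fits in $[0,t_1]$, and it can be completed by coasting. Corollary 1 gives

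$$J_\mu\le\frac{\bar J}{1-\omega^2h^2/24}\le\Big(1+\frac{\omega^2h^2}{23}\Big)\bar J.$$

Combining this with (8.2) proves the upper bound in (8.1). The lower bound is immediate. The remaining assertions follow because $B(h)\le J_\infty$ and $B(h)\to|\nu|(\{0,t_1\})$ as $h\to0$. ∎

We do not claim that the constants in (8.1) are best possible, but the general order $\mu^{-1}$ is. Take $G=0$, and prescribe the terminal state produced by a single impulse $Ve$ at time 0, with $V>0$. Identity (6.3), with $f=1-2t/t_1$, shows that every competitor satisfies $\int f\,e\cdot d\nu=V$. Hence $J_\infty=V$.

A $\mu$-bounded competitor with characteristic velocity $J\le2V$ has $|u|\le U$, where $U=(\mu/M_0)\exp(2V/A)$. Therefore

$$J-V\ge\int_0^{t_1}(1-|f|)\,|u|\,dt=\frac2{t_1}\int_0^{t_1}\min\{t,t_1-t\}\,|u|\,dt\ge\frac{V^2}{2Ut_1}.$$

The last step follows by placing the total $J\ge V$ as near the two ends as the bound $U$ permits. Thus $J_\mu-J_\infty$ is at least a positive constant times $\mu^{-1}$ for large $\mu$.
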